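\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathbb L}
\newcommand{\vv}{\mathfrak v}
\newcommand{\BB}{\mathfrak B}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\dv}{\operatorname{div}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title[Iterated N-W Estimator of the Transition Density]{Iterated Nadaraya-Watson Estimator of the Transition Density for Diffusion Processes: Minimax Rates in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The transition density of a $d$-dimensional diffusion is estimated from $N$ independent paths, recorded continuously ($\Delta=0$) or with a step $\Delta$, by composing $d+2$ Nadaraya-Watson estimators with shorter lags. An oracle inequality is proved for a data-driven version of this estimator. Its variance term is that of a marginal density on $\R^d$, although the target is a function on $\R^{2d}$. For an unknown smoothness $\beta\ge1$, the squared $\LL^2$-risk is of order $r_N+(\Delta/N)^{2\beta/(2\beta+d)}$, where $r_N$ equals $1/N$ if $d=1$, $\log(N)/N$ if $d=2$, and $N^{-2\beta/(2\beta+d-2)}$ if $d\ge3$. A matching minimax lower bound is proved, uniformly in $\Delta$.
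\end{abstract}
\maketitle
\noindent
{\bf Keywords:} Diffusion processes; Chapman-Kolmogorov equation; Oracle inequality; Minimax rate.

\section{Introduction}
Let $X$ be the solution, starting from $x_0\in\R^d$, of
\begin{equation}\label{sde}
dX_s=b(X_s)ds+\sigma(X_s)dW_s\ ;\ s\in[0,2T],
\end{equation}
where $W$ is a $d$-dimensional Brownian motion, $b$ and $\sigma$ are unknown Lipschitz functions, and $a:=\sigma\sigma^*$ is bounded and uniformly elliptic. The drift may be unbounded, and $X$ need not be recurrent or reversible. The data are $N$ independent copies of $X$, recorded on $[0,2T]$ either continuously, which is written $\Delta=0$, or at the multiples of a step $\Delta>0$. Given $t_0\in(0,T)$, $t\in[t_0,T]$ and a compact set $I\subset\R^d$ with nonempty interior, the goal is to estimate the transition density $p_t$ in $\LL^2(I\times\R^d)$.\\

This problem has been studied for $d=1$ and $\Delta=0$. Comte and Marie (2025) use a projection least squares estimator, whose variance bound grows polynomially with the dimensions of the model. Marie and Sacko (2025) use a Nadaraya-Watson (NW) estimator, with bandwidths selected by the penalized comparison to overfitting (PCO) method of Lacour et al. (2017). Their main result is an oracle inequality for the numerator (Theorem 1), which yields an adaptive risk bound for $p_t$ (Corollary 2). With their control of the variance, this bound consists of squared biases, of a term $1/(Nh_1h_2)$, and of a remainder $\log(N)^6/N$. For smooth bounded coefficients and a kernel of order $\beta$, the resulting rate is $N^{-\beta/(\beta+1)}$. They give no lower bound, and leave discrete observations aside.

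For a Markov chain on a $d$-dimensional space, smoothness alone leads to the rates of a $2d$-dimensional problem (see Lacour (2007) and Sart (2014)). L\"offler and Picard (2021) reduce $2d$ to $d$ for stationary chains on the torus whose singular values decay exponentially. For a smoothness $\beta\ge d$ and $n$ observations, their squared rate is $(\log(n)^{d/2}/n)^{2\beta/(2\beta+d)}$, and the logarithm is necessary on their class.

Frequent sampling is known to reduce the variance of estimators of a \emph{marginal} density (see Castellana and Leadbetter (1986)). For the invariant density of an ergodic diffusion, the three regimes $d=1$, $d=2$ and $d\ge3$, and the effect of the sampling step, are studied in Dalalyan and Reiss (2007), Strauch (2018) and Amorino and Gloter (2021, 2022).

Finally, the idea of exploiting the Chapman-Kolmogorov equation is not new. It appears in the multistage smoother of Chen (1996), in the tests of A\"it-Sahalia et al. (2010), in Remark 2 of L\"offler and Picard (2021), and in the root-$N$ Monte Carlo method of Milstein et al. (2004), which needs known coefficients. Here, it is shown to lead to the exact minimax rate.\\

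Set $k:=d+2$ and $\Delta_0:=\min\{1,t_0/(4k),T-t_0\}$. Throughout, $N\ge 2k+1$, $\Delta\in[0,\Delta_0]$, and $t$ is a multiple of $\Delta$ when $\Delta>0$. The step may be fixed or may depend on $N$. Write $t=\tau_1+\dots+\tau_k$, where $\tau_j:=t/k$ if $\Delta=0$, and
\[
\tau_j:=\Delta\left(\left\lfloor\frac{jt}{k\Delta}\right\rfloor-\left\lfloor\frac{(j-1)t}{k\Delta}\right\rfloor\right)
\quad\textrm{otherwise.}
\]
In both cases $\tau_j\ge3\Delta_0$. Let $\lambda$ be the uniform probability measure on the set of observation times lying in $[t_0,T]$, and define
\[
f(x):=\int p_s(x_0,x)\lambda(ds)\quad\textrm{and}\quad s_\tau(x,y):=f(x)p_\tau(x,y).
\]
Let $K:\R^d\to\R$ be an even Schwartz function whose Fourier transform equals $1$ near $0$, and let $K_h:=h^{-d}K(\cdot/h)$ for $h\in(0,1]$. Take disjoint groups $G_1,\dots,G_{2k+1}$ of $n:=\lfloor N/(2k+1)\rfloor$ paths. For $j\le k$, the numerator and the denominator of Marie and Sacko (2025) at lag $\tau_j$ are computed from two different groups:
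\begin{align*}
\widehat s^{\,j}_h(x,y)&:=\frac1n\sum_{i\in G_{2j-1}}\int K_h(X_s^i-x)K_h(X_{s+\tau_j}^i-y)\lambda(ds),\\
\widehat f^{\,j}_h(x)&:=\frac1n\sum_{i\in G_{2j}}\int K_h(X_s^i-x)\lambda(ds).
\end{align*}
With $w(x):=(1+|x|^2)^{-d}$ and $\eta>0$, the \emph{iterated NW estimator} is
\begin{equation}\label{estimator}
\widehat p_{h,\eta}:=\widehat q_1\circ\dots\circ\widehat q_k,
\quad\textrm{where}\quad
\widehat q_j(x,y):=\frac{\widehat s^{\,j}_h(x,y)}{\widehat f^{\,j}_h(x)\vee(\eta w(x))}
\end{equation}
and $(A\circ B)(x,y):=\int A(x,z)B(z,y)dz$.\\

The main result (Theorem \ref{main}) bounds the risk of a data-driven version of (\ref{estimator}) by the best tradeoff between a squared bias and $\vv(h)/N$, with no further remainder, where
\begin{equation}\label{vdef}
\vv(h):=\Delta h^{-d}+
\begin{cases}1&\textrm{if }d=1,\\ \log(e/h)&\textrm{if }d=2,\\ h^{2-d}&\textrm{if }d\ge3.\end{cases}
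\end{equation}
The rate which follows is minimax optimal, with no logarithmic loss, for every dimension, every smoothness $\beta\ge1$ and every $\Delta\in[0,\Delta_0]$. In the special case treated by Marie and Sacko (2025), it improves $N^{-\beta/(\beta+1)}$ to $1/N$.

The analytic estimates are collected in Section \ref{sec_prelim}. Section \ref{sec_fixed} treats fixed $h$ and $\eta$, Section \ref{sec_select} their selection, and Section \ref{sec_lower} the lower bound. The proofs are in Appendix \ref{sec_proofs}.
\\
\\
{\bf Notations:}
\begin{itemize}
\item $\|.\|$ is the norm of $\LL^2(\R^d)$ or of $\LL^2(\R^{2d})$, and $\jp x:=(1+|x|^2)^{1/2}$.
\item For a kernel $A$, $(\phi\circ A)(y):=\int\phi(x)A(x,y)dx$ and $(A\circ g)(x):=\int A(x,y)g(y)dy$. A function which multiplies or divides $A$ acts on its first variable. Moreover, $\|A\|_I:=\|\mathbf 1_IA\|$ and $\|A\|_{f,I}:=\|\mathbf 1_I\sqrt fA\|$.
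\item For $\gamma=r+\alpha$ with $r\in\mathbb N$ and $\alpha\in(0,1]$, $\|g\|_{C^\gamma}$ is the sum of the $\|\nabla^ig\|_\infty$, $i\le r$, and of the $\alpha$-H\"older seminorm of $\nabla^rg$. Also, $\|g\|_{C^0}:=\|g\|_\infty$. Matrices carry the operator norm.
\item The positive constants $c$ and $C$ may change from line to line. They depend on $d$, $x_0$, $t_0$, $T$, $I$, $K$ and on the parameters of the class defined below, but never on $N$, $\Delta$, $t$, $h$ or $\eta$.
\end{itemize}

\section{Preliminaries on the transition density}\label{sec_prelim}
For real numbers $\beta,L\ge1$, let $\Sigma(\beta,L)$ be the set of Lipschitz pairs $(b,\sigma)$ such that
\[
a\ge L^{-1}\mathbf I_d,\quad\|a\|_{C^\beta}\le L,\quad|b(0)|\le L
\quad\textrm{and}\quad\sup_{z\in\R^d}\|b-b(z)\|_{C^{\beta-1}(B(z,1))}\le L.
\]
Every model (\ref{sde}), and in particular every model of Marie and Sacko (2025), belongs to some $\Sigma(1,L)$. Put $f_h:=K_h\star f$ and $s_{h,\tau}:=(K_h\otimes K_h)\star s_\tau$. By the Markov property, $\E(\widehat f^{\,j}_h)=f_h$ and $\E(\widehat s^{\,j}_h)=s_{h,\tau_j}$.

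\begin{lemma}\label{density}
The following bounds hold uniformly on $\Sigma(1,L)$.
\begin{enumerate}
\item For $u\in(0,2T]$, $p_u\le Cu^{-d/2}$ and $\int p_u(x,y)dx\le C$. For $u\in[\Delta_0,2T]$ and $q\ge0$,
\[
p_u(x,y)\le C_q\jp x^q\jp y^{-q}\quad\textrm{and}\quad f(y)\le C_q\jp y^{-q}.
\]
\item There is a constant $h_\star\in(0,1]$ such that $f\ge c$ and $f_h\ge c$ on $I$ for every $h\le h_\star$.
\item For $x\in I$ and $u\in[3\Delta_0,T-3\Delta_0]$, $p_u(x,\cdot)\le Cf$ on $\R^d$.
\end{enumerate}
\end{lemma}

The last point matters because the intermediate variables in (\ref{estimator}) range over $\R^d$, where $f$ has no positive lower bound. The biases of the numerators and denominators are measured by the nondecreasing function
\[
\BB(h):=\sup_{0<h'\le h}\left\{\left\|\frac{f_{h'}-f}{w}\right\|+\max_{j\le k}\left\|\frac{s_{h',\tau_j}-s_{\tau_j}}{w}\right\|\right\}.
\]

\begin{lemma}\label{bias}
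Uniformly on $\Sigma(\beta,L)$, $\BB(h)\le Ch^\beta$ for $h\in(0,1]$, and $\|f(\cdot+z)-f\|\le C|z|$ for $z\in\R^d$.
\end{lemma}

\section{Non-adaptive risk bound}\label{sec_fixed}
The following informal argument explains why the composition helps. Write each $\widehat q_j$ as $p_{\tau_j}$ plus an error, and expand the product (\ref{estimator}). An error which stands next to a true transition density is smoothed in one of its two variables, and so behaves like the error of a marginal density estimator. Only the product of all the errors escapes this smoothing, and it is negligible when there are enough factors.

\begin{proposition}\label{fixed}
Let $(b,\sigma)\in\Sigma(1,L)$, $0<\eta\le h\le h_\star$ and $\vv(h)/N\le\eta^2$. If $\BB(h)\le\eta$, or if $h=\eta$, then
\[
\E(\|\widehat p_{h,\eta}-p_t\|_I^2)\le C\eta^2.
\]
\end{proposition}

\begin{remark}
The numerator of the one-step NW estimator does not have a variance of order $\vv(h)/N$ in general. Let $X$ be a Brownian motion, $Z_s:=(X_s,X_{s+t})$ and $\Phi:=\int(K_h\otimes K_h)(Z_s-\cdot)\lambda(ds)$. The characteristic function of $Z_u-Z_s$ is positive, and equals $e^{-|u-s||\xi|^2/2}$ when $|u-s|\le t$. In Plancherel's formula, keep only $|\xi|\le c/h$ and $|u-s|\le h^2$. For $h^2\le t$, this gives
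\[
\E(\|\Phi\|^2)\ge ch^{-2d}(\lambda\otimes\lambda)(|u-s|\le h^2)\ge ch^{-2d}(h^2+\Delta),
\]
whereas $\|\E(\Phi)\|\le C$. When $d\ge3$, or when $\Delta>0$ is fixed, this lower bound exceeds $\vv(h)$ by a factor of order $h^{-d}$.
\end{remark}

\section{Bandwidth selection}\label{sec_select}
For $\ell\in\mathcal L_N:=\{1,\dots,\lfloor\log_2N\rfloor\}$, set
\[
\eta_\ell:=(2^\ell/N)^{1/2}\quad\textrm{and}\quad
h_\ell:=\min(\{h\in[\eta_\ell,1]:\vv(h)\le2^\ell\}\cup\{1\}).
\]
Let $\widehat g_\ell$ be the projection of $\widehat p_{h_\ell,\eta_\ell}$, in $\LL^2(I\times\R^d)$, on the closed convex set
\[
\left\{g:0\le g\le\ell\textrm{ and }\int g(x,y)dy\le1\textrm{ for a.e. }x\in I\right\},
\]
extended by $0$ for $x\notin I$. The last group of paths is used for a penalized hold-out (see Massart (2007), Chapter 8), based on the least squares contrast of Lacour (2007) and Comte and Marie (2025):
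\[
\Gamma(g):=\frac1n\sum_{i\in G_{2k+1}}\int\left(\int g(X_s^i,y)^2dy-2g(X_s^i,X_{s+t}^i)\right)\lambda(ds).
\]
The adaptive estimator is
\begin{equation}\label{selection}
\widehat p_t:=\widehat g_{\widehat\ell}\quad\textrm{with}\quad
\widehat\ell\in\arg\min_{\ell\in\mathcal L_N}\left\{\Gamma(\widehat g_\ell)+\frac{\ell^3}{N}\right\}.
\end{equation}
It requires no knowledge of $\beta$, of $L$, or of a lower bound on $f$.

\begin{theorem}\label{main}
Let $(b,\sigma)\in\Sigma(1,L)$.
\begin{enumerate}
\item For every $\theta\in(0,1)$ and $\xi>0$, with probability at least $1-2e^{-\xi}$,
\[
\|\widehat p_t-p_t\|_{f,I}^2\le\min_{\ell\in\mathcal L_N}\left\{(1+\theta)\|\widehat g_\ell-p_t\|_{f,I}^2+\frac{3\ell^3}{N}\right\}+\frac{C(1+\xi)^{3/2}}{\theta^3N}.
\]
\item With $\vv$ defined by (\ref{vdef}),
\[
\E(\|\widehat p_t-p_t\|_I^2)\le C\inf_{h\in(0,1]}\left\{\BB(h)^2+\frac{\vv(h)}{N}\right\}.
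\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{rate}
For every $\beta,L\ge1$,
\[
\sup_{(b,\sigma)\in\Sigma(\beta,L)}\E(\|\widehat p_t-p_t\|_I^2)\le Cr_{N,\Delta},
\]
where
\[
r_{N,\Delta}:=\left(\frac\Delta N\right)^{\frac{2\beta}{2\beta+d}}+
\begin{cases}1/N&\textrm{if }d=1,\\ \log(N)/N&\textrm{if }d=2,\\ N^{-\frac{2\beta}{2\beta+d-2}}&\textrm{if }d\ge3.\end{cases}
\]
\end{corollary}

\begin{remark}
For $d=1$, $\Delta=0$ and $t\in[t_0,T]$, Corollary \ref{rate} applies under the assumptions on $(b,\sigma)$ of Marie and Sacko (2025), Theorem 1, and for the loss of their Corollary 2. The whole risk is then $O(1/N)$, which is smaller than the remainder $\log(N)^6/N$ of their bound.
\end{remark}

\section{Minimax lower bound}\label{sec_lower}
The next theorem shows that no estimator improves on Corollary \ref{rate} by more than a constant factor.

\begin{theorem}\label{lower}
Let $\beta,L\ge1$. There exist $c>0$ and $N_0$, independent of $\Delta$ and $t$, such that for $N\ge N_0$,
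\[
\inf_{\widetilde p}\sup_{(b,\sigma)\in\Sigma(\beta,L)}\E(\|\widetilde p-p_t\|_I^2)\ge cr_{N,\Delta},
\]
where the infimum runs over all estimators based on the observations. This remains true if $\sigma=\mathbf I_d$ is known and $b$ is a gradient.
\end{theorem}

\begin{remark}
\leavevmode
\begin{enumerate}
\item Discrete observations achieve the continuous-time rate if and only if $\Delta$ is at most of order $N^{-1/(2\beta)}$ for $d=1$, $N^{-1/\beta}\log(N)^{1+1/\beta}$ for $d=2$, and $N^{-2/(2\beta+d-2)}$ for $d\ge3$. Thresholds of this form occur for the invariant density in Amorino and Gloter (2022).
\item For a fixed step, the minimax rate is $N^{-2\beta/(2\beta+d)}$, without the logarithm of L\"offler and Picard (2021). This is compatible with their lower bound, which concerns the one-step kernel of a general chain. Here $\Delta\le\Delta_0$, so $t$ spans at least $4k$ steps. The case $t=\Delta$ is not covered.
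\end{enumerate}
\end{remark}

\appendix
\section{Proofs}\label{sec_proofs}
The inequality $\jp{x+z}\le\sqrt2\jp x\jp z$ is used freely. It implies that convolution by $K_h$ or $|K_h|$ is bounded, uniformly in $h\le1$, on $\LL^2$ and $\LL^\infty$ spaces with polynomial weights.

\subsection{Proof of Lemma \ref{density}}
The law of $X$ depends only on $(b,a)$, so one may take $\sigma=a^{1/2}$. On $\Sigma(1,L)$, $|b(x)-b(y)|\le2L(1\vee|x-y|)$. Thus, by Menozzi et al. (2021), Theorem 1.2.(i), for $u\in(0,2T]$,
\begin{equation}\label{gauss}
cu^{-d/2}e^{-C|y-\varphi_u(x)|^2/u}\le p_u(x,y)\le Cu^{-d/2}e^{-c|y-\varphi_u(x)|^2/u},
\end{equation}
where $\varphi$ is the flow of $b$ mollified at scale one. This vector field is $C$-Lipschitz and bounded by $C$ at $0$. Hence $\varphi_u$ and $\varphi_u^{-1}$ are $C$-Lipschitz, and $\jp y\le C\jp x\jp{y-\varphi_u(x)}$. Point (1) follows, as does the lower bound on $f$.

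Suppose first that $b$ and $a$ are smooth with bounded derivatives, and put $\mathfrak b:=\frac12\dv(a)-b$. Then $p$ is smooth for $u>0$ and solves Kolmogorov's equations
\begin{align}
\partial_uv&=\dv(\tfrac12a\nabla v)-\mathfrak b\cdot\nabla v&&\textrm{in the variables }(u,x),\label{backward}\\
\partial_uv&=\dv(\tfrac12a\nabla v+\mathfrak bv)&&\textrm{in the variables }(u,y).\label{forward}
\end{align}
Nonnegative solutions of such equations satisfy the interior Harnack inequality, and bounded solutions satisfy an interior H\"older estimate. The constants depend only on the ellipticity, on the local sup-norms of $a$ and $\mathfrak b$, and on the cylinders involved (see Aronson and Serrin (1967)).

The H\"older estimate for (\ref{forward}) gives $f$ a uniform modulus of continuity near $I$. As $f\le C$, $f_h\to f$ uniformly on $I$ and over the class, which proves (2). Harnack's inequality for (\ref{backward}), on a ball containing $I$ and $x_0$, gives
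\[
p_u(x,z)\le Cp_s(x_0,z)\ ;\ x\in I,\ z\in\R^d,\ u\in[3\Delta_0,T-3\Delta_0],\ s\in[T-\Delta_0,T].
\]
Since $\lambda([T-\Delta_0,T])\ge\Delta_0/(2T)$, integrating in $s$ proves (3).

In general, mollify $b$ and $a$ at a scale tending to $0$. This maps $\Sigma(\beta,L)$ into $\Sigma(\beta,2L)$. The coefficients converge uniformly, so the laws converge. By the H\"older estimate, the densities converge pointwise, and they are dominated as in (1). Thus (2) and (3) pass to the limit.\qed

\subsection{Proof of Lemma \ref{bias}}
By the same approximation, the coefficients may be assumed smooth. Write $\beta=r+\alpha$ with $r\in\mathbb N$ and $\alpha\in(0,1]$, and $\delta_zg:=g(\cdot+z)-g$.
\\
\\
{\bf Step 1 (backward variable).} Let $J:=[2\Delta_0,2T]$. Every solution $v$ of (\ref{backward}) satisfies
\begin{equation}\label{schauder}
\sup_{u\in J}\|v(u,\cdot)\|_{C^{\beta+1/2}(B(x,1))}+\|\partial_uv\|_{\LL^2(J\times B(x,1))}
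\le C\jp x^C\sup_{[\Delta_0,2T]\times B(x,2)}|v|.
\end{equation}
Indeed, cover $J\times B(x,1)$ by parabolic cylinders of radius $c/\jp x$ and rescale them to unit size. The coefficients of the rescaled equation, in nondivergence form, are bounded in $C^\beta$ and $C^{\beta-1}$. If $\beta>1$, apply the interior Schauder estimate, which bounds the parabolic $C^{2+\gamma}$-norm of a solution by its sup-norm when the coefficients are $C^\gamma$, with a noninteger $\gamma>0$ in $[\beta-3/2,\beta-1]$. If $\beta=1$, apply the interior $W^{2,1}_m$ estimate, valid for H\"older $a$ and bounded $b$, with $m>2(d+2)$. By the Sobolev embedding, it controls the $C^{3/2}$-norm in space. These results are in Ladyzhenskaya et al. (1968), Chapters II and IV. Scaling back costs a power of $\jp x$.

By (\ref{schauder}) and Lemma \ref{density}.(1), for every $q\ge 0$,
\begin{equation}\label{xreg}
\sup_{u\in J}\|p_u(\cdot,y)\|_{C^\beta(B(x,1))}+\|\partial_up(\cdot,y)\|_{\LL^2(J\times B(x,1))}\le C_q\jp x^{C+q}\jp y^{-q}.
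\end{equation}
{\bf Step 2 (forward variable).} If $\partial_ug=\dv(\frac12a\nabla g+F)$, testing the equation against $g$ times a squared cutoff gives Caccioppoli's inequality on strictly nested cylinders $Q\subset Q'$:
\[
\|\nabla g\|_{\LL^2(Q)}\le C(\|g\|_{\LL^2(Q')}+\|F\|_{\LL^2(Q')}).
\]
Let $v$ solve (\ref{forward}), and consider cylinders of bounded radius around a point $y'$. There, the $C^{\beta-1}$-norm of $\mathfrak b$ is at most $C\jp{y'}$. The inequality applies to $g=\partial^\mu v$ with
\[
F=F_\mu:=\partial^\mu(\tfrac12a\nabla v+\mathfrak bv)-\tfrac12a\nabla\partial^\mu v,
\]
which involves derivatives of $v$, $a$ and $\mathfrak b$ of order at most $|\mu|$. By induction, the derivatives of $v$ of order at most $r\vee1$ are controlled. If $r\ge1$ and $|z|\le1$, it also applies to $g=\delta_z\partial^\mu v$, $|\mu|=r-1$, with $F=\delta_zF_\mu+\frac12(\delta_za)\nabla\partial^\mu v(\cdot+z)$. The norm of this $F$ is at most $C\jp{y'}|z|^\alpha\sum_{i\le r}\|\nabla^iv\|$, the last norms being taken on a larger cylinder. So, in all cases, with $Q=[3\Delta_0,T]\times B(y',1)$,
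\[
\sum_{i\le r}\|\nabla^iv\|_{\LL^2(Q)}+|z|^{-\alpha}\|\delta_z\nabla^rv\|_{\LL^2(Q)}\le C\jp{y'}^C\|v\|_{\LL^2(J\times B(y',C))}.
\]
The coefficients do not depend on time, so this holds for both $v=p_\cdot(x,\cdot)$ and $v=\partial_up_\cdot(x,\cdot)$. Integrate the squares over $x$ in a unit ball, and bound the right-hand sides by Lemma \ref{density}.(1) and (\ref{xreg}). The embedding $H^1\subset\LL^\infty$ in time then gives bounds for each fixed $u$. Summing over unit balls, for every $q$ there is a $q'$ such that, for $u\in[3\Delta_0,T]$,
\begin{equation}\label{reg}
\sum_{i\le r}\|\omega\nabla^ig\|+\sup_{0<|z|\le1}|z|^{-\alpha}\|\omega\,\delta_z\nabla^rg\|\le C_q
\end{equation}
holds in the variable $y$, with $g=p_u$ and $\omega(x,y)=\jp x^{-q'}\jp y^q$.
\\
\\
{\bf Step 3.} One has $f=\int p_{t_0/2}(x_0,\cdot)\circ p_{s-t_0/2}\,\lambda(ds)$, and $p_{t_0/2}(x_0,\cdot)$ decays faster than any power. By the Cauchy-Schwarz inequality, $f$ satisfies (\ref{reg}) for every polynomial weight. In particular, $\|\delta_zf\|\le C|z|$. It follows that $s_{\tau_j}=fp_{\tau_j}$ satisfies (\ref{reg}) with $\omega=1/w(x)$ in each variable: in $y$ by the decay of $f$, and in $x$ by Leibniz's rule and (\ref{xreg}).

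By (\ref{reg}), the remainder in the Taylor expansion of order $r$ of $g(\cdot+z)$ has a weighted norm at most $C|z|^\beta\jp z^C$ for every $z$. Since $\int K=1$ and all the other moments of $K$ vanish, $\|\omega(K_h\star g-g)\|\le Ch^\beta$. Apply this to $f$, and to both terms of
\[
s_{h,\tau}-s_\tau=(K_h\star_xs_\tau-s_\tau)+K_h\star_x(K_h\star_ys_\tau-s_\tau).\qquad\Box
\]

\subsection{Proof of Proposition \ref{fixed}}
When a single factor is considered, its index $j$ is omitted. Put
\[
\Xi:=\widehat s_h-s_{h,\tau},\quad\overline f:=|K_h|\star f\quad\textrm{and}\quad V:=\vv(h)/N.
\]
By Lemma \ref{density}.(1), $\overline f\le C_q\jp\cdot^{-q}$ for every $q$. The following variance bounds are proved in Section \ref{proof_variance}.

\begin{lemma}\label{variance}
Assume that $V\le1$, and let $\phi$ and $g$ be deterministic with $w\phi,wg\in\LL^2(\R^d)$. Then:
\begin{enumerate}
\item $\E((\widehat f_h-f_h)(x)^4)\le CV^2\overline f(x)$.
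\item $\E(\Xi(x,y)^2)\le CVh^{-d}$, and
\[
\E(\|\phi\circ\Xi\|^2)+\sup_y\E((\phi\circ\Xi)(y)^2)\le CV\int\phi^2\overline f.
\]
\item $\E(\|\Xi\circ g\|^2)\le CV\|wg\|^2$.
\end{enumerate}
\end{lemma}

\subsubsection{Steps of the proof of Proposition \ref{fixed}}
By assumption $V\le\eta^2\le1$. Moreover $\BB(h)\le C\eta$, by Lemma \ref{bias} in the case $h=\eta$.
\\
\\
{\bf Step 1 (one factor).} Put $\widehat D:=\widehat f_h\vee(\eta w)$, which is independent of $\Xi$, and write
\[
\widehat q=R+E\quad\textrm{with}\quad R:=\frac{s_{h,\tau}}{\widehat D}=\frac f{\widehat D}p_\tau+\frac{s_{h,\tau}-s_\tau}{\widehat D}
\quad\textrm{and}\quad E:=\frac{\Xi}{\widehat D}.
\]
Let $e:=|\widehat f_h-f|$ and $\varepsilon:=\|e/w\|$. From the definition of $\widehat D$,
\begin{equation}\label{ratio}
\frac f{\widehat D}\le1+\frac e{\eta w}\quad\textrm{and}\quad|f-\widehat D|\le e+\eta w.
\end{equation}
By Lemma \ref{variance}.(1) and Minkowski's inequality,
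\begin{equation}\label{eps}
\E(\varepsilon^4)^{1/2}\le C\BB(h)^2+CV\int w^{-2}\overline f^{1/2}\le C\eta^2.
\end{equation}
For $x\in I$, $f_h(x)\ge c$, and so $\mathbb P(\widehat f_h(x)<c/2)\le CV^2$. Hence
\begin{equation}\label{inverse}
\sup_{x\in I}\E(\widehat D(x)^{-4})\le C+C\eta^{-4}V^2\le C.
\end{equation}
Let us prove that, for deterministic $\nu,g\in\LL^2(\R^d)$:
\begin{enumerate}
\item[(a)] $\E(\|\nu\circ\widehat q\|^2)\le C\|\nu\|^2$.
\item[(b)] $\E(\|\nu\circ(\widehat q-p_\tau)\|^2)\le C\eta^2$ if $0\le\nu\le f$.
\item[(c)] $\E(\|R-p_\tau\|_I^2)\le C\eta^2$.
\item[(d)] $\E(\|wR\|^2)\le C$, $\E(\|w(E\circ g)\|^2)\le C\|wg\|^2$ and $\E(\|\mathbf 1_I(E\circ g)\|^2)\le C\eta^2\|wg\|^2$.
\end{enumerate}
By Lemma \ref{density}.(1), $\sup_x\|p_\tau(x,\cdot)\|\le C$ and, by Schur's test, $\|p_\tau\circ g\|\le C\|g\|$.

{\it Proof of} (a). By (\ref{ratio}),
\[
|R\circ g|\le|p_\tau\circ g|+\frac e{\eta w}\|p_\tau\circ g\|_\infty+\frac{|(s_{h,\tau}-s_\tau)\circ g|}{\eta w}.
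\]
So $R$ and its adjoint have operator norm at most $C(1+\varepsilon/\eta)$ on $\LL^2(\R^d)$, and (\ref{eps}) applies. Next, condition on $\widehat D$ and use Lemma \ref{variance}.(2):
\[
\E(\|\nu\circ E\|^2)\le CV\int\nu^2\overline f(\eta w)^{-2}\le C\|\nu\|^2.
\]

{\it Proof of} (b). Put $\phi:=\nu/\widehat D$. Then
\[
\nu\circ(\widehat q-p_\tau)=(\phi(f-\widehat D))\circ p_\tau+\phi\circ(s_{h,\tau}-s_\tau)+\phi\circ\Xi,
\]
and $\|w\phi\|\le C(1+\varepsilon/\eta)$ by (\ref{ratio}). The norm of the first term is at most
\[
C\int\phi|f-\widehat D|\le C\int\frac{(\eta w+e)^2}{\eta w}\le C\left(\eta+\frac{\varepsilon^2}\eta\right).
\]
The norm of the second is at most $\|w\phi\|\BB(h)$. Given $\widehat D$, the mean squared norm of the third is at most $CV\|w\phi\|^2$, because $\overline f\le Cw^2$. Conclude with (\ref{eps}).

{\it Proof of} (c). By (\ref{ratio}), (\ref{inverse}), the Cauchy-Schwarz inequality and Lemma \ref{variance}.(1),
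\[
\E(\|R-p_\tau\|_I^2)\le C\int_I\E((e+\eta w)^4)^{1/2}+C\BB(h)^2\le C(\eta^2+V+\BB(h)^2).
\]

{\it Proof of} (d). By (\ref{ratio}), $\|wR\|\le C\|w+e/\eta\|+\BB(h)/\eta$. The other two bounds follow from Lemma \ref{variance}.(3), together with $w/\widehat D\le1/\eta$ for the first, and with independence and (\ref{inverse}) for the second.
\\
\\
{\bf Step 2 (product of the noises).} Let $\kappa:=\eta^2\int\overline f\,\E(\widehat D^{-2})$ and $\gamma:=d/(d+1)$. The function $e':=\int|K_h(z)||\delta_zf|dz$ satisfies $\|e'\|\le Ch$ by Lemma \ref{bias}, and
\[
\overline f\le\|K\|_1f+e'\le C(\widehat D+e+e').
\]
Use this bound on the second factor of $\overline f=\overline f^{1-\gamma}\overline f^\gamma$. As $\widehat D\ge\eta w$,
\[
\eta^2\overline f\widehat D^{-2}\le C\overline f^{1-\gamma}w^{-2}(\eta^\gamma+(e+e')^\gamma).
\]
The function $\overline f^{1-\gamma}w^{-2}$ decays faster than any power. By H\"older's inequality, (\ref{eps}) and $\eta\le h$,
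\[
\kappa\le C(\eta^\gamma+\E(\|e+e'\|^\gamma))\le Ch^\gamma.
\]
Now set $Z_j:=\mathbf 1_IE_1\circ\dots\circ E_j$ and $m_j(y):=\int_I\E(Z_j(x,y)^2)dx$. By Lemma \ref{variance}.(2) and (\ref{inverse}), $\|m_1\|_\infty\le C\eta^2h^{-d}$. Apply Lemma \ref{variance}.(2), conditionally on $Z_j$ and $\widehat D_{j+1}$, to $\phi=Z_j(x,\cdot)/\widehat D_{j+1}$. Since $Z_j$ and $\widehat D_{j+1}$ are independent,
\[
\|m_{j+1}\|_1+\|m_{j+1}\|_\infty\le C\eta^2\int m_j\overline f\,\E(\widehat D^{-2})\le C\kappa\|m_j\|_\infty.
\]
As $\gamma(k-1)=d$,
\begin{equation}\label{noise}
\E(\|Z_k\|^2)=\|m_k\|_1\le C\eta^2h^{-d}\kappa^{k-1}\le C\eta^2.
\end{equation}
{\bf Step 3.} Put $A_j:=\mathbf 1_Ip_{\tau_1+\dots+\tau_j}$ and $Y_j:=\mathbf 1_I\widehat q_1\circ\dots\circ\widehat q_j-A_j-Z_j$. Then $Y_1=\mathbf 1_I(R_1-p_{\tau_1})$ and, by the Chapman-Kolmogorov equation, for $1\le j<k$,
\[
Y_{j+1}=Y_j\circ\widehat q_{j+1}+A_j\circ(\widehat q_{j+1}-p_{\tau_{j+1}})+Z_j\circ R_{j+1}.
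\]
The pairs $(R_j,E_j)$ are independent, so the mean squared norms of these three terms are bounded as follows.
\begin{itemize}
\item The first is at most $C\E(\|Y_j\|^2)$, by (a) applied to each $Y_j(x,\cdot)$.
\item The second is at most $C\eta^2$ by (b). Indeed, $\tau_1+\dots+\tau_j\in[3\Delta_0,T-3\Delta_0]$, and so $A_j(x,\cdot)\le Cf$ by Lemma \ref{density}.(3).
\item For the third, fix the second variable and apply (d) to $E_1,\dots,E_j$ in turn:
\[
\E(\|Z_j\circ R_{j+1}\|^2)\le C\eta^2\E(\|wR_{j+1}\|^2)\le C\eta^2.
\]
\end{itemize}
By (c) and induction, $\E(\|Y_k\|^2)\le C\eta^2$. Since $\mathbf 1_I(\widehat p_{h,\eta}-p_t)=Y_k+Z_k$, the result follows from (\ref{noise}).\qed

\subsubsection{Proof of Lemma \ref{variance}}\label{proof_variance}
Let $(\mathcal F_s)$ be the filtration of $X$, and $\rho(u):=(h^2\vee|u|)^{-d/2}$. For a bounded integrable function $H\ge0$ and $s\le u$, Lemma \ref{density}.(1) gives
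\begin{equation}\label{return}
\E(H_h(X_u-x)|\mathcal F_s)\le C(\|H\|_\infty+\|H\|_1)\rho(u-s),
\end{equation}
where $H_h:=h^{-d}H(\cdot/h)$. If $\Delta>0$, the atoms of $\lambda$ have mass at most $C\Delta$. Comparing sums with integrals, in all cases,
\begin{equation}\label{green}
\sup_s\int\rho(u-s)\lambda(du)\le C\Delta h^{-d}+C\int_0^T\rho(u)du\le C\vv(h).
\end{equation}

(1) Let $\Phi:=\int K_h(X_s-x)\lambda(ds)$. Order the times and use (\ref{return}) and (\ref{green}) repeatedly. This gives $\E(\Phi^i)\le C\vv(h)^{i-1}\overline f(x)$ for $i=2,4$. So the fourth central moment of $\widehat f_h(x)$ is at most
\[
3n^{-2}\E(\Phi^2)^2+16n^{-3}\E(\Phi^4)\le C(V^2+V^3)\overline f(x).
\]

For (2) and (3), each variance is at most $1/n$ times the second moment for one path. Split $[t_0,T]$ into at most $C$ intervals of length at most $\Delta_0$. By the Cauchy-Schwarz inequality, it suffices to treat the integral over one such interval $J$. For $s\le u$ in $J$, one has $s+\tau-u\ge2\Delta_0$.

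(2) For a function $\chi$, put $\Phi(y):=\int_J\chi(X_s)K_h(X_{s+\tau}-y)\lambda(ds)$. Conditioning on $\mathcal F_{s+\tau}$ and then on $\mathcal F_u$,
\[
\E(\Phi(y)^2)\le C\iint_{s\le u\textrm{ in }J}\rho(u-s)\E(|\chi(X_s)\chi(X_u)|M_{s,u}(y))\lambda(ds)\lambda(du),
\]
where $M_{s,u}(y):=\E(|K_h(X_{s+\tau}-y)|\,|\mathcal F_u)$. One has $M_{s,u}\le C$ and $\int M_{s,u}(y)dy=\|K\|_1$. By (\ref{green}) and $2|\chi(X_s)\chi(X_u)|\le\chi(X_s)^2+\chi(X_u)^2$, both the supremum and the integral of $\E(\Phi(\cdot)^2)$ are at most $C\vv(h)\int\chi^2f$. Now take $\chi=K_h(\cdot-x)$, for which $\int\chi^2f\le Ch^{-d}$, and $\chi=K_h\star\phi$, for which $\int\chi^2f\le\|K\|_1\int\phi^2\overline f$.

(3) Put $g_h:=K_h\star g$ and $\Phi(x):=\int_JK_h(X_s-x)g_h(X_{s+\tau})\lambda(ds)$. By Lemma \ref{density}.(1) with $q=4d$,
\[
\E(|g_h(X_{s+\tau})g_h(X_{u+\tau})|\,|\mathcal F_u)\le Cw(X_u)^{-2}\|wg\|^2.
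\]
Moreover, $w(X_u)^{-2}|K_h(X_u-x)|\le Cw(x)^{-2}H_h(X_u-x)$ with $H:=|K|/w^2$. By (\ref{return}) and (\ref{green}),
\[
\E(\Phi(x)^2)\le C\vv(h)\|wg\|^2\overline f(x)w(x)^{-2}.
\]
Integrating in $x$ gives the result.\qed

\subsection{Proof of Theorem \ref{main}}
(1) Work conditionally on the first $2k$ groups. Put $p:=\mathbf 1_Ip_t$ and $D_\ell:=\|\widehat g_\ell-p\|_{f,I}^2$. Then $\Gamma(\widehat g_\ell)-\Gamma(p)$ is the average of $n$ i.i.d. variables, which have mean $D_\ell$ and are bounded by $C\ell$. Their second moment is at most $C\ell D_\ell$, by Jensen's inequality and because
\[
\left(\int(\widehat g_\ell^2-p^2)(x,y)dy\right)^2\le C\ell\int(\widehat g_\ell-p)(x,y)^2dy
\quad\textrm{and}\quad\iint(\widehat g_\ell-p)^2s_t\le CD_\ell.
\]
Apply Bernstein's inequality at level $\xi+\ell$ and take a union bound. With probability at least $1-2e^{-\xi}$, for every $\ell$,
\begin{align*}
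|\Gamma(\widehat g_\ell)-\Gamma(p)-D_\ell|
&\le C\sqrt{\frac{\ell D_\ell(\xi+\ell)}N}+\frac{C\ell(\xi+\ell)}N\\
&\le\frac\theta3D_\ell+\frac{C\ell(\xi+\ell)}{\theta N}
\le\frac\theta3D_\ell+\frac{\ell^3}N+\zeta,
\end{align*}
where $\zeta:=C\theta^{-3}(1+\xi)^{3/2}/N$ comes from Young's inequality. On this event, (\ref{selection}) gives, for every $\ell$,
\[
\left(1-\frac\theta3\right)D_{\widehat\ell}\le\Gamma(\widehat g_{\widehat\ell})-\Gamma(p)+\frac{\widehat\ell^3}N+\zeta
\le\left(1+\frac\theta3\right)D_\ell+\frac{2\ell^3}N+2\zeta.
\]
Dividing by $1-\theta/3$ proves (1).

(2) Take $\theta=1/2$ and integrate in $\xi$. As $c\le f\le C$ on $I$,
\begin{equation}\label{expectation}
\E(\|\widehat p_t-p_t\|_I^2)\le C\min_{\ell\in\mathcal L_N}\{\E(\|\widehat g_\ell-p_t\|_I^2)+\eta_\ell^2\}.
\end{equation}
Choose an integer $1\le\ell_\star\le C$ such that $\ell_\star\ge\|p_t\|_\infty$ and $2^{\ell_\star}\ge\vv(h_\star)$. Fix $h\in(0,1]$ and put $S:=\BB(h)^2+\vv(h)/N\ge1/N$. Let $\ell$ be the smallest integer such that $\ell\ge\ell_\star$ and $2^\ell/N\ge S$. Then $2^\ell/N\le CS$.

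If $2^\ell/N>h_\star^2$, then $S\ge c$. The result follows from (\ref{expectation}), because $\|\widehat g_1-p_t\|_I\le C$.

Otherwise, $\ell\in\mathcal L_N$, $\eta_\ell\le h_\ell\le h_\star$ and $\vv(h_\ell)/N\le\eta_\ell^2$. Recall that $\vv(h)\le2^\ell$. If $\eta_\ell\le h$, then $h_\ell\le h$ and $\BB(h_\ell)\le\eta_\ell$. If $\eta_\ell>h$, then $h_\ell=\eta_\ell$, because $\vv$ is nonincreasing. So Proposition \ref{fixed} applies in both cases. The projection does not increase the loss, since $p_t$ lies in the convex set when $\ell\ge\ell_\star$. Thus $\E(\|\widehat g_\ell-p_t\|_I^2)\le C\eta_\ell^2\le CS$, and (\ref{expectation}) gives the result.\qed

\subsection{Proof of Corollary \ref{rate}}
Combine Theorem \ref{main}.(2) and Lemma \ref{bias} with $h=h'\vee(\Delta/N)^{1/(2\beta+d)}$, where $h'=N^{-1/(2\beta)}$ if $d\le2$, and $h'=N^{-1/(2\beta+d-2)}$ if $d\ge3$.\qed

\subsection{Proof of Theorem \ref{lower}}
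Take $\sigma=\mathbf I_d$. Fix a unit cube $D$ with integer vertices, at distance at least $1$ from $x_0$. Call a twice continuously differentiable function $U$ \emph{admissible} if it is supported in $D$ and $\|U\|_{C^\beta}\le c_0$, where $c_0\le1$ is small enough to ensure that $(\nabla U,\mathbf I_d)\in\Sigma(\beta,L)$. A superscript $U$ refers to the drift $\nabla U$. Put $\mathcal A:=\frac12\sum_i\partial_i^2$.

Two lemmas are needed. The first shows that an estimator of $p_t^U$ recovers the high frequencies of $U$.

\begin{lemma}\label{reduction}
Let $\psi\in C^{\beta+2}$ be compactly supported and orthogonal to the polynomials of degree at most $\beta+1$. Let $(\psi_\mu)$ be a finite orthonormal family of functions $2^{jd/2}\psi(2^j\cdot-m)$ supported in $D$, with $m\in\mathbb Z^d$ and integers $j\ge j_0\ge0$. For every estimator $\widetilde p$, there is an estimator $\widetilde\vartheta$ such that, whenever $U=\sum_\mu\vartheta_\mu\psi_\mu$ is admissible,
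\[
|\widetilde\vartheta-\vartheta|^2\le C\|\widetilde p-p_t^U\|_I^2+C2^{-(2\beta+1)j_0}.
\]
The constant depends on the family only through $\psi$.
\end{lemma}

The second shows that, below the scale $\sqrt\Delta$, the information carried by one step is governed by the size of $U$ rather than by that of $\nabla U$.

\begin{lemma}\label{information}
Let $0<\epsilon\le h$ and $h^2<\Delta$. Let $U=\mathcal A^2\chi$, where $\chi$ is smooth, compactly supported, and $\|\nabla^i\chi\|_\infty\le C\epsilon h^{4-i}$ for $i\le5$. Then
\[
\sup_x\int\frac{(p_\Delta^U-p_\Delta^0)(x,y)^2}{p_\Delta^0(x,y)}dy\le C\epsilon^2.
\]
\end{lemma}

\subsubsection{Steps of the proof of Theorem \ref{lower}}
Below, $c_1>0$ is a small constant and $N$ is large.
\\
\\
{\bf Step 1 (one scale).} Let $h=2^{-j_0}$ satisfy $\overline h/2<h\le\overline h$, where
\[
\overline h:=N^{-\frac1{2\beta+d-2}}\vee(\Delta/N)^{\frac1{2\beta+d}}.
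\]
Then $Nh^{2\beta+d}\le h^2\vee\Delta$, and $h\to0$ uniformly in $\Delta$. Take $\psi=\mathcal A^M\phi$, where $M\ge\beta+2$ is an integer and $\phi\in C_c^\infty((0,1)^d)$ is such that $\|\psi\|=1$. The $h^{-d}$ functions $\psi_\mu$ of level $j_0$ attached to the dyadic subcubes of $D$ have disjoint supports. Put $\epsilon:=c_1h^\beta$ and let $\vartheta_\mu\in\{0,\epsilon h^{d/2}\}$. For $c_1$ small, all the corresponding functions $U$ are admissible, and have the form required in Lemma \ref{information}.

For one path, the Kullback-Leibler divergence from the model $U$ to the model $0$ is at most $T\|\nabla U\|_\infty^2\le C\epsilon^2/h^2$ by Girsanov's theorem, and sampling cannot increase it. If $\Delta>h^2$, it is also at most $C\epsilon^2/\Delta$, by the chain rule over at most $2T/\Delta$ steps and Lemma \ref{information}. So, for the whole sample, it is at most
\[
\frac{CN\epsilon^2}{h^2\vee\Delta}\le Cc_1^2h^{-d}.
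\]
The Varshamov-Gilbert lemma gives at least $2^{h^{-d}/8}$ vectors $\vartheta$, including $0$, with mutual squared distances at least $\epsilon^2/8$. For $c_1$ small, Fano's inequality then yields $\max_\vartheta\E(|\widetilde\vartheta-\vartheta|^2)\ge c\epsilon^2$ for every estimator $\widetilde\vartheta$ (see Tsybakov (2009), Lemma 2.9 and Theorem 2.5). The remainder in Lemma \ref{reduction} is $Ch^{2\beta+1}=o(\epsilon^2)$. Hence the minimax risk is at least $c\overline h^{2\beta}$.

This proves the theorem for $d\ge3$, and gives the term $(\Delta/N)^{2\beta/(2\beta+d)}$ for every $d$. It suffices to obtain the two remaining terms for continuous observations.
\\
\\
{\bf Step 2 ($d=2$).} Let $\psi$ be the tensor square of a compactly supported orthonormal wavelet, with enough smoothness and vanishing moments for Lemma \ref{reduction} (see Daubechies (1992)). Use all the levels $j$ between
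\[
j_0:=\left\lceil\frac{\log_2N}{2\beta+1}\right\rceil\quad\textrm{and}\quad j_1:=\left\lfloor\frac{\log_2N}{2\beta}\right\rfloor.
\]
At level $j$, at least $c4^j$ of the $\psi_\mu$ are supported in $D$, and their supports have bounded overlap. Let $\vartheta_\mu\in\{0,c_1N^{-1/2}2^{-j}\}$ at this level. Then
\[
\|U\|_{C^\beta}\le Cc_1N^{-1/2}\sum_{j\le j_1}2^{j\beta}\le Cc_1,
\]
so $U$ is admissible for $c_1$ small. By (\ref{gauss}) and the choice of $D$, $p_s^U(x_0,\cdot)\le C$ on $D$ for every $s\in(0,2T]$. If $U$ and $U'$ differ in one coefficient, Girsanov's theorem therefore bounds the divergence between the samples by
\[
CN\|\nabla(U-U')\|^2=Cc_1^2\|\nabla\psi\|^2\le C.
\]
For two laws with divergence at most $C$, the two error probabilities of any test sum to at least $e^{-C}/2$ (see Tsybakov (2009), Lemma 2.6). Apply this to each coefficient and average over all the vectors $\vartheta$, as in Assouad's lemma:
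\[
\max_\vartheta\E(|\widetilde\vartheta-\vartheta|^2)\ge c\sum_{j=j_0}^{j_1}4^j\cdot\frac{4^{-j}}N\ge c\frac{\log N}N.
\]
The remainder in Lemma \ref{reduction} is at most $C/N$, so the minimax risk is at least $c\log(N)/N$.
\\
\\
{\bf Step 3 ($d=1$).} Compare the constant drifts $0$ and $N^{-1/2}$. The divergence between the samples equals $T$. The transition densities are Gaussian and shifted by $tN^{-1/2}$, so their squared distance is at least $c/N$. The testing bound of Step 2 gives the lower bound $c/N$.\qed

\subsubsection{Proof of Lemma \ref{reduction}}
The generator $\frac12e^{-2U}\dv(e^{2U}\nabla\cdot)$ is symmetric for the measure $e^{2U}dx$, so $e^{2U(x)}p_t^U(x,y)=e^{2U(y)}p_t^U(y,x)$. Thus
\[
\pi(y):=\int_Ip_t^U(x,y)dx=e^{2U(y)}v(t,y)\quad\textrm{with}\quad v(u,y):=\int_Ip_u^U(y,x)e^{-2U(x)}dx.
\]
By (\ref{gauss}), $\pi\ge c$ and $v(t,\cdot)\ge c$ on $D$. The function $v$ is a bounded solution of the backward equation. By (\ref{schauder}), $\|\log v(t,\cdot)\|_{C^{\beta+1/2}(D)}\le C$. The vanishing moments of $\psi$ then give, at level $j$,
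\[
\left|\int\psi_\mu\log v(t,\cdot)\right|\le C2^{-j(\beta+1/2+d/2)}.
\]
There are at most $C2^{jd}$ indices at this level, so the squares of these integrals sum to at most $C2^{-(2\beta+1)j_0}$. Now put
\[
\widetilde\pi:=\int_I\widetilde p(x,\cdot)dx\quad\textrm{and}\quad
\widetilde\vartheta_\mu:=\frac12\int\psi_\mu\log(\widetilde\pi\vee c).
\]
One has $\log\pi=2U+\log v(t,\cdot)$, and
\[
\|\log(\widetilde\pi\vee c)-\log\pi\|_{\LL^2(D)}\le C\|\widetilde\pi-\pi\|\le C\|\widetilde p-p_t^U\|_I.
\]
Bessel's inequality gives the result.\qed

\subsubsection{Proof of Lemma \ref{information}}
The argument uses a corrector, as in homogenization theory. Fix $x$ and $g\in C_c^\infty(\R^d)$ with $\int g^2p_\Delta^0(x,\cdot)\le1$. Put $g_s:=p^0_{\Delta-s}\circ g$, so that $(\partial_s+\mathcal A)g_s=0$. By It\^o's formula,
\begin{equation}\label{duhamel}
\int g(y)(p_\Delta^U-p_\Delta^0)(x,y)dy=\int_0^\Delta\E_x^U((\nabla U\cdot\nabla g_s)(X_s))ds.
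\end{equation}
By duality, it suffices to bound (\ref{duhamel}) by $C\epsilon$.

Write $u:=\Delta-s$. Differentiating the Gaussian kernel and using the Cauchy-Schwarz inequality, $|\nabla^ig_s|^2\le Cu^{-i}\,p_u^0\circ(g^2)$ for $i\le3$. Since $\|\nabla U\|_\infty\le C\epsilon/h\le C$, the Girsanov density has a bounded second moment. Hence
\begin{equation}\label{heat}
\E_x^U(|\nabla^ig_s(X_s)|)\le C\,\E_x^0(|\nabla^ig_s(X_s)|^2)^{1/2}\le Cu^{-i/2}.
\end{equation}
So the part $u\le h^2$ of (\ref{duhamel}) is at most $C\epsilon h^{-1}\int_0^{h^2}u^{-1/2}du\le C\epsilon$.

For the other part, put $s_1:=\Delta-h^2$ and
\[
F_s:=\nabla(\mathcal A\chi)\cdot\nabla g_s-\nabla^2\chi\cdot\nabla^2g_s,
\]
where the dot is the full contraction of tensors. Leibniz's rule gives
\[
(\partial_s+\mathcal A)F_s=\nabla U\cdot\nabla g_s-\nabla^3\chi\cdot\nabla^3g_s.
\]
By It\^o's formula, the integral over $[0,s_1]$ in (\ref{duhamel}) therefore equals
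\[
\E_x^U(F_{s_1}(X_{s_1}))-F_0(x)+\int_0^{s_1}\E_x^U((\nabla^3\chi\cdot\nabla^3g_s-\nabla U\cdot\nabla F_s)(X_s))ds.
\]
For $u\ge h^2$, (\ref{heat}) and the bounds on $\chi$ give
\begin{align*}
\E_x^U(|F_s(X_s)|)&\le C\epsilon(hu^{-1/2}+h^2u^{-1})\le C\epsilon,\\
\E_x^U(|\nabla F_s(X_s)|)&\le C\epsilon(u^{-1/2}+hu^{-1}+h^2u^{-3/2})\le C\epsilon u^{-1/2},\\
\E_x^U(|\nabla^3\chi\cdot\nabla^3g_s|(X_s))&\le C\epsilon hu^{-3/2}.
\end{align*}
Since $\|\nabla U\|_\infty\le C$ and $\int_{h^2}^\Delta(u^{-1/2}+hu^{-3/2})du\le C$, this part is also at most $C\epsilon$.\qed

\end{document}
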